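# Universal Node-targeted Attacks in Service Networks: One Attack for Every Number of Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the min-max node attack problem, an attacker removes $K$ of the $V$ nodes of a network, and an operator with $M$ controllers then keeps the $M$ largest remaining components in service. This paper asks what the attacker must pay for not knowing $M$. Every network is shown to admit a single attack on at most $K(\lceil\log_2(V^2/K)\rceil+1)$ nodes that, for every $M$, leaves no more surviving nodes than the optimal $K$-node attack for that $M$. The order $K\log V$ is necessary in the worst case when $K\le V^{1-\delta}$ for a fixed $\delta>0$. If a factor $1+\varepsilon\le 2$ in the number of surviving nodes is tolerated, the worst-case attack size is $\Theta(K\log(2K/\varepsilon))$, independently of $V$. For fixed $K$ and $\varepsilon\to0$ it is $(2+o(1))K\log_2(1/\varepsilon)$. With no additional attacked nodes and $K\ge2$, the best factor that can be guaranteed is exactly $(1+\sqrt{4K+1})/2$. Worst cases are taken over all networks, connected or not, and the upper bounds are existence results. The main tool is a lemma on set functions with increasing differences, which also improves the known existence bound for all-norm facility location.

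**KEYWORDS**

service networks, node attacks, controllers placement, critical nodes, simultaneous optimization, majorization

## 1 | INTRODUCTION

We consider a network whose nodes provide service only as long as they can reach a controller. Software defined networks and content delivery networks are the standard examples. An attack removes some nodes and may split the network into components. A remaining node survives if its component contains a controller.

Fortz, Mycek, Pióro and Tomaszewski [3], continuing [14], study the Node Attack Optimization Problem (NAOP). It asks for a $K$-node attack that minimizes the number of surviving nodes under the best placement of $M$ controllers. That placement serves the $M$ largest components, so NAOP minimizes their total size. In [3] the optimum $V[K,M]$ is computed separately for each pair $K,M$.

The two parameters are not equally accessible to the attacker. The budget $K$ is the attacker's own, whereas $M$ is chosen by the operator, who may conceal it or start spare controllers after the attack. The right attack depends strongly on $M$. Against one controller it pays to cut the network into a few balanced parts. Against many controllers such a cut achieves little, and it pays to detach many small pieces.

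We therefore ask how large a single attack must be in order to match the whole row $V[K,1],V[K,2],\dots$ of optimal values. We call such an attack *universal*. Our answers are as follows (all logarithms are binary).

- **No loss.** At most $K(\lceil\log(V^2/K)\rceil+1)$ nodes suffice to match the entire row. For $K=V^{o(1)}$ this is within a factor $2+o(1)$ of the worst case (Theorem 3).
- **Small loss.** To match the row within a factor $1+\varepsilon\le2$, the worst-case size is $\Theta(K\log(2K/\varepsilon))$. For fixed $K$ and $\varepsilon\to0$ it is $(2+o(1))K\log(1/\varepsilon)$ (Theorem 4 and Corollary 6).
- **Large loss.** For a factor $\rho\ge2$, the worst-case size is $\Theta(K(1+\log K/\log\rho))$. For $K\ge2$, an attack on $K$ nodes suffices in every network if, and only if, $\rho\ge(1+\sqrt{4K+1})/2$ (Theorem 5 and Corollary 6).

The networks used for the lower bounds are in general disconnected. Each lower bound for budget $K$ also holds in connected networks for budget $K+1$.

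The paper is organized as follows. Section 2 reviews related work, and Section 3 gives the notation, the problem and an example. Section 4 develops two tools, and Section 5 states the main results. Section 6 presents a compact integer programming (IP) formulation and two extensions, and Section 7 concludes. The theorems are proved in Appendices A and B.

## 2 | RELATED WORK

Non-compact and compact IP formulations of NAOP are given in [14] and [3]. Gutowski, Junosza-Szaniawski, Lauerbach and Wolff [7] prove that the decision version of NAOP is NP-complete, and that the version in which the operator moves first is $\Sigma_2^{\mathrm P}$-complete. In all three papers $M$ is part of the input.

For $M=1$, NAOP is the component order connectivity problem [2], one of the Critical Node Detection (CND) problems surveyed in [9]. The work on attacks closest to ours is that of Ugurlu [16], who studies how an attack optimal for one fragmentation measure performs under another. That study deals mainly with single-node attacks, keeps the budget fixed, and compares the damage done rather than the numbers of surviving nodes.

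Minimizing the sum of the $M$ largest entries of a vector for all $M$ at once is the subject of simultaneous, or all-norm, optimization. It was developed by Kumar and Kleinberg [8], Goel and Meyerson [4], Golovin et al. [5], and Gupta, Moondra and Singh [6]. The standard construction combines optimal solutions for a geometric sequence of values of $M$. Applied to NAOP, it gives a factor $1+\varepsilon$ with $O(K\varepsilon^{-1}\log V)$ nodes, and no useful bound for $\varepsilon=0$. We know of no better earlier bound. Theorem 4 removes the dependence on $V$ and makes the dependence on $1/\varepsilon$ logarithmic, while Theorem 3 removes the loss altogether.

Several ingredients below are borrowed. Formula (2) is the representation of Ogryczak and Tamir [11], which also underlies formulation $\mathbb F2$ of [3]. Increasing differences are a standard notion [15], and doubling is a familiar device in incremental optimization [1]. Theorem 5(i) uses the geometric sequence of [4], and the example for Theorem 5(iii) resembles the square-root example for machine loads in [6]. To our knowledge, Lemma 2 is new.

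## 3 | NOTATION AND PROBLEM DESCRIPTION

### 3.1 | Notation

A network is an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $V=|\mathcal V|$ nodes, not necessarily connected. We identify an attack with the set $A\subseteq\mathcal V$ of attacked nodes. The family of components remaining after $A$ is $\mathcal C(A)$, and the size of a component $c$ is $V(c)$. The set of all $K$-node attacks is $\mathcal A[K]$, where always $1\le K<V$.

Let $T_M(A)$ be the total size of the $M$ largest components in $\mathcal C(A)$, or of all of them if there are fewer than $M$. This is the number of nodes that survive $A$ under the best placement of at most $M$ controllers. The optimum of NAOP is
$$V[K,M]=\min_{A\in\mathcal A[K]}T_M(A).\tag{1}$$
Enlarging an attack never increases $T_M$. We write $x^+=\max\{x,0\}$.

### 3.2 | Problem description

For $\rho\ge1$, an attack $U$ of any size is called *$(K,\rho)$-universal* if
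$$T_M(U)\le\rho\,V[K,M]\qquad\text{for all integers } M\ge1 .$$
The operator still responds optimally to $U$, and may do so with any number of controllers.

**Universal Attack Optimization Problem (UAOP).** Given $\mathcal G$, $K$ and $\rho$, find a $(K,\rho)$-universal attack with the fewest nodes.

We denote the optimum by $u(\mathcal G,K,\rho)$. Its supremum over all networks with more than $K$ nodes is denoted by $u(K,\rho)$.

### 3.3 | Example

Take the path $1,2,\dots,6$, attach three leaves to node 6, and let $K=1$. Table 1 shows the relevant attacks.

**TABLE 1** Surviving nodes in the sample network.

| attack | component sizes | $M=1$ | $M=2$ | $M=3$ | $M\ge4$ |
|---|---|---|---|---|---|
| $\{5\}$ | 4, 4 | 4 | 8 | 8 | 8 |
| $\{6\}$ | 5, 1, 1, 1 | 5 | 6 | 7 | 8 |
| $\{5,6\}$ | 4, 1, 1, 1 | 4 | 5 | 6 | 7 |
| optimum $V[1,M]$ | | 4 | 6 | 7 | 8 |

The only optimal 1-node attack is $\{5\}$ for $M=1$, and $\{6\}$ for $M=2,3$. Hence $u(\mathcal G,1,1)=2$. Attack $\{6\}$ is $(1,5/4)$-universal.

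## 4 | EXCESS FUNCTIONS AND INCREASING CHAINS

### 4.1 | Excess over a threshold

For an integer $B\ge0$, the *excess* of attack $A$ over threshold $B$ is
$$\varphi_B(A)=\sum_{c\in\mathcal C(A)}(V(c)-B)^+ .$$
Thus $\varphi_0(A)=V-|A|$, and $\varphi_B(A)=0$ for $B\ge V$. We have
$$T_M(A)=\min_{B\ge0}\,\bigl(MB+\varphi_B(A)\bigr).\tag{2}$$
Indeed, each of the $M$ largest components has at most $B+(V(c)-B)^+$ nodes. Equality holds in (2) when $B$ is the size of the $M$-th largest component, or $0$ if there is none.

So it is enough to compare excesses. Their advantage is that the effect of attacking one more node varies regularly with $B$.

**Lemma 1** *Let node $v$ lie in a component of $\mathcal C(A)$ of size $d$, and let $\Delta_B=\varphi_B(A)-\varphi_B(A\cup\{v\})$. Then:*

*(a) $\Delta_B\ge1$ for $B<d$, and $\Delta_B=0$ for $B\ge d$;*

*(b) $\Delta_B/B$ is non-increasing in $B\ge1$;*

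*(c) $\Delta_B+B$ is non-decreasing in $B$.*

**Proof:** Removing $v$ splits its component into parts of sizes $d_i$ with $\sum_i d_i=d-1$. Since $(x-B)^+=x-\min\{x,B\}$,
$$\Delta_B=1+\sum_i\min\{d_i,B\}-\min\{d,B\}.$$
This is $0$ for $B\ge d$. For $B<d$ the sum is at least $\min\{d-1,B\}=B$, which gives (a). For $1\le B\le d$ we have $\Delta_B/B=1/B+\sum_i\min\{d_i/B,1\}-1$, which together with (a) gives (b). Finally, $\Delta_B+B=1+\sum_i\min\{d_i,B\}+(B-d)^+$, which gives (c). ∎

### 4.2 | One set for a chain of objectives

A sequence $f_1,\dots,f_J$ of real functions on the subsets of a finite set is called an *increasing chain* if, for all $A\subseteq A'$, the difference $f_t(A')-f_t(A)$ is nonnegative and non-decreasing in $t$. It suffices to check this when $A'$ has one more element than $A$. No submodularity or supermodularity is assumed.

The next lemma says that each further $K$ elements halve the error with which one set can match the best $K$-element sets of all the functions in a chain.

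**Lemma 2** *Let $f_1,\dots,f_J$ be an increasing chain, let $\sigma>0$, and let $K\ge1$ and $m\ge0$ be integers. Suppose that $f_J(A)-f_J(\emptyset)\le2^m\sigma$ whenever $|A|\le K$. Then there is a set $U$ with $|U|\le mK$ such that*
$$f_t(U)+\sigma\ge f_t(A)\qquad\text{for all } t \text{ and all } A \text{ with } |A|\le K .$$

**Proof:** Call numbers $g_1,\dots,g_J$ *attainable targets* if for each $t$ some set $A$ with $|A|\le K$ has $f_t(A)\ge g_t$. A set $U$ *meets* index $t$ if $f_t(U)+\sigma\ge g_t$, and *misses* it otherwise. If $U$ meets $t$, then so does every superset of $U$. We prove the following for all increasing chains and all attainable targets, with no assumption on the range of $f_J$.

*Claim $(m)$.* If no set of at most $(m-1)K$ elements meets all indices, then there are a set $U$ with $|U|\le mK$ and an index $\tau$ such that $U$ meets all $t<\tau$ and
$$f_\tau(U)-f_\tau(\emptyset)\ge(2^m-1)\sigma.\tag{3}$$

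Note first that such a set $U$ can miss only indices $t\ge\tau$, and for those the chain property extends (3) from $\tau$ to $t$. Therefore
$$g_t>f_t(\emptyset)+2^m\sigma\qquad\text{for every index } t \text{ missed by } U.\tag{4}$$

The claim implies the lemma. Take $g_t=\max_{|A|\le K}f_t(A)$, which is at most $f_t(\emptyset)+2^m\sigma$. Either a set of at most $(m-1)K$ elements meets all indices, or the claim gives a set $U$ that by (4) misses none.

Claim $(0)$ holds with $U=\emptyset$ and $\tau=1$. Assume Claim $(m)$, and suppose that no set of at most $mK$ elements meets all indices. Let $\tau$ be the least index such that no set of at most $mK$ elements meets all of $1,\dots,\tau$. Let $U_0$, with $|U_0|\le mK$, meet all $t<\tau$. We use Claim $(m)$ twice.

First, apply it to $f_1,\dots,f_\tau$. The resulting set has at most $mK$ elements, so it misses some $t\le\tau$. Let $X$, with $|X|\le K$, attain the target $g_t$. By (4) and the chain property,
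$$f_\tau(X)-f_\tau(\emptyset)>2^m\sigma.\tag{5}$$

Second, consider $f'_t(A)=f_t(X\cup A)$ for $t=1,\dots,\tau$. This is an increasing chain, and the same targets remain attainable. No set of at most $(m-1)K$ elements meets all its indices, since adding $X$ to that set would contradict the choice of $\tau$. Claim $(m)$ and the chain property thus give a set $U'$ with $|U'|\le mK$ and
$$f_\tau(X\cup U')-f_\tau(X)\ge(2^m-1)\sigma .$$

*Case 1:* $X\cup U'$ meets all $t<\tau$ in the original chain. Put $U=X\cup U'$.

*Case 2:* $X\cup U'$ misses some $t<\tau$. Then (4), applied to the chain $f'$, gives $g_t>f_t(X)+2^m\sigma$. The set $X\cup U_0$ meets $t$, so
$$f_\tau(X\cup U_0)-f_\tau(X)\ge f_t(X\cup U_0)-f_t(X)>(2^m-1)\sigma .$$
Put $U=X\cup U_0$.

In both cases $|U|\le(m+1)K$, the set $U$ meets all $t<\tau$, and $f_\tau(U)-f_\tau(X)\ge(2^m-1)\sigma$. Adding (5) proves Claim $(m+1)$. ∎

## 5 | SIZE OF UNIVERSAL ATTACKS

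The upper bounds of this section are proved in Appendix A, and the lower bounds in Appendix B.

### 5.1 | Attacks with no loss

By Lemma 1, the functions $-\varphi_B/B$, listed for decreasing $B$, form an increasing chain. Lemma 2 then leads to our first result.

**Theorem 3** *For every network and every $1\le K<V$,*
$$u(\mathcal G,K,1)\le K\left(\left\lceil\log\frac{V^2}{K}\right\rceil+1\right).$$
*Conversely, for all positive integers $K$, $L$ and $V\ge4KL^22^L$, there is a $V$-node network with $u(\mathcal G,K,1)\ge KL$.*

For large $x=\log(V/K)$ one may take $L=\lfloor x-2\log x-2\rfloor$. The worst case over $V$-node networks is therefore $\Theta(K\log V)$ when $K\le V^{1-\delta}$ for a fixed $\delta>0$. For $K=V^{o(1)}$, the two bounds differ by a factor $2+o(1)$.

### 5.2 | Attacks with a small loss

By Theorem 3, no function of $K$ alone bounds $u(\mathcal G,K,1)$. This changes as soon as any loss is allowed.

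**Theorem 4** *For $K\ge1$ and $0<\varepsilon\le1$,*
$$u(K,1+\varepsilon)\le K\left(\log\frac{K}{\varepsilon^2}+\log\log\frac8\varepsilon+8\right).$$
*Conversely, $u(K,1+\varepsilon)\ge2KL$ for every positive integer $L$ with $5L2^L\le1/\varepsilon$. In particular, for fixed $K$ and $\varepsilon\to0$,*
$$u(K,1+\varepsilon)=(2+o(1))\,K\log(1/\varepsilon).$$

The coefficient 2 reflects two separate tasks. Against few controllers the attacker must shrink the largest components, and against many it must detach small pieces. The proof handles them with two chains running in opposite directions, obtained from parts (b) and (c) of Lemma 1. Each task can cost about $K\log(1/\varepsilon)$ nodes, and both can arise in the same network.

### 5.3 | Attacks with a large loss

**Theorem 5** *Let $K\ge1$ and $\rho\ge1$.*

*(i) If $\rho\ge2$ and $b$ is a positive integer with $\rho^{2b-1}(\rho-1)\ge K$, then $u(K,\rho)\le bK$.*

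*(ii) We always have $u(K,\rho)>\dfrac K2\left(1+\left\lfloor\dfrac{\log K}{2\log(15\rho)}\right\rfloor\right)$.*

*(iii) For $K\ge2$, we have $u(K,\rho)\le K$ if, and only if, $\rho\ge\frac12\bigl(1+\sqrt{4K+1}\bigr)$.*

Theorems 4 and 5 determine the whole trade-off up to absolute constants.

**Corollary 6** *Uniformly in $K\ge1$, $0<\varepsilon\le1$ and $\rho\ge2$,*
$$u(K,1+\varepsilon)=\Theta\!\left(K\log\frac{2K}{\varepsilon}\right),\qquad u(K,\rho)=\Theta\!\left(K\Bigl(1+\frac{\log K}{\log\rho}\Bigr)\right).$$

For the second estimate, take $b=\max\{1,\lceil\log K/\log\rho\rceil\}$ in (i), and use $15\rho\le\rho^5$ in (ii). The first estimate then follows from Theorem 4 and $u(K,1+\varepsilon)\ge u(K,2)$.

### 5.4 | Connected networks

Let $\mathcal G^+$ be the connected network obtained from $\mathcal G$ by adding a node $z$ adjacent to all other nodes. Then
$$u(\mathcal G^+,K+1,\rho)\ge u(\mathcal G,K,\rho).$$
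To see this, note that a $(K+1)$-node attack on $\mathcal G^+$ may include $z$, so the optimum for $\mathcal G^+$ and $K+1$ is at most the optimum for $\mathcal G$ and $K$, for every $M$. Moreover, an attack $U$ on $\mathcal G^+$ leaves at least as many surviving nodes as $U\setminus\{z\}$ leaves in $\mathcal G$. Hence, if $U$ is $(K+1,\rho)$-universal in $\mathcal G^+$, then $U\setminus\{z\}$ is $(K,\rho)$-universal in $\mathcal G$.

In particular, for $K\ge2$ the $\Theta$-estimates above remain valid for connected networks.

## 6 | UNIVERSAL ATTACKS – FORMULATION AND EXTENSIONS

### 6.1 | Compact formulation of UAOP

Once the values $V[K,M]$ are known, UAOP can be solved with the pseudo-components of [3], that is, with unions of components. Below, $n$ and $M$ both range over $1,\dots,V$.

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{v}a_v&&&&\text{(6a)}\\
\text{subject to}\quad&\textstyle a_v+\sum_n x_v^n=1,&&v\in\mathcal V&&\text{(6b)}\\
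&x_v^n\le x_w^n+a_w,&&\{v,w\}\in\mathcal E,\ \text{all } n&&\text{(6c)}\\
&\textstyle b_M^n\ge\sum_v x_v^n-B_M,&&\text{all } n,M&&\text{(6d)}\\
&\textstyle MB_M+\sum_n b_M^n\le\rho\,V[K,M],&&\text{all } M&&\text{(6e)}\\
&a_v,x_v^n\in\{0,1\},\quad b_M^n,B_M\ge0.&&&&\text{(6f)}
\end{aligned}
$$

Constraints (6b) and (6c) partition the unattacked nodes into pseudo-components. As in (2), constraints (6d) and (6e) can be satisfied exactly when, for every $M$, the $M$ largest pseudo-components have at most $\rho V[K,M]$ nodes in total. Merging components never decreases this total, so the feasible vectors $a$ are precisely the $(K,\rho)$-universal attacks.

### 6.2 | Extension to other resilience measures

We use the theorem of Tomić and Weyl [13, 17] (see also [10]). Let $x$ and $y$ be non-increasing sequences with $\sum_{i\le M}x_i\le\sum_{i\le M}y_i$ for all $M$. Then $\sum_{i\le M}h(x_i)\le\sum_{i\le M}h(y_i)$ for all $M$ and every non-decreasing convex function $h$.

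Apply this to the component sizes, padded with zeros. The attack of Theorem 3 is then at least as good as every $K$-node attack, for every $M$, under every measure that values a surviving component $c$ by $h(V(c))$ for such an $h$ with $h(0)=0$. Taking for $h$ the piecewise linear interpolation of $\binom x2$ covers the node-pair measure of [3, Section 6.4]. With $M=V$, it also covers the pairwise connectivity objective of CND [12].

### 6.3 | Extension to facility location

Consider $n$ clients, a finite set of sites, and arbitrary nonnegative connection costs. For a nonempty set $F$ of sites, let $c_j(F)$ be the least cost of connecting client $j$ to $F$, and let $S_M(F)$ be the sum of the $M$ largest of these costs. It is known that $O(k\varepsilon^{-1}\log n)$ sites can match the best $k$ sites within a factor $1+\varepsilon$ for all $M$; see [4] and [6, Table 2]. Lemma 2 improves this existence bound.

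**Corollary 7** *For $k\ge1$ and $0<\varepsilon\le1$, there is a set $F$ of at most $k(1+\lceil\log(n/\varepsilon)\rceil)$ sites such that $S_M(F)\le(1+\varepsilon)S_M(A)$ for all $1\le M\le n$ and all nonempty sets $A$ of at most $k$ sites.*

**Proof:** Let $F_0$ minimize $S_1$ over sets of at most $k$ sites, and let $R=S_1(F_0)$. If $R=0$, take $F=F_0$. Otherwise put $\psi_B(A)=\sum_j(c_j(F_0\cup A)-B)^+$. For $x\ge y$, the difference $(x-B)^+-(y-B)^+$ is nonnegative and non-increasing in $B$. So the functions $-\psi_B$ form an increasing chain as $B$ runs through the connection costs in decreasing order. Their values lie in $[-nR,0]$.

Take $U$ from Lemma 2 with $K=k$, $\sigma=\varepsilon R$ and $m=\lceil\log(n/\varepsilon)\rceil$, and let $F=F_0\cup U$. If $B$ is the $M$-th largest cost under $A$, then
$$S_M(F)\le MB+\psi_B(U)\le MB+\psi_B(A)+\varepsilon R\le S_M(A)+\varepsilon R .$$
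It remains to note that $R\le S_1(A)\le S_M(A)$. ∎

## 7 | FINAL REMARKS

Against an attacker limited to $K\ge2$ nodes, concealing the number of controllers can be worth a factor of about $\sqrt K$ in surviving nodes, and no more. A budget larger by a factor $O(\log K)$ reduces this advantage to any fixed factor above 1. A budget larger by a factor $O(\log V)$ removes it completely.

Two questions are left for future work. The first is the leading constant in Theorem 3, which for fixed $K$ lies between 1 and 2. The second is algorithmic. Our proofs give no polynomial-time algorithm, and NAOP itself is NP-hard. It would be useful to know whether the sizes in Theorems 3 and 4, with their constants, can be reached by solving only polynomially many $K$-node attack problems.

## A | PROOFS OF THE UPPER BOUNDS

### A.1 | Upper bound in Theorem 3

By Lemma 1(a) and (b), the functions $-\varphi_B/B$ for $B=V,V-1,\dots,1$ form an increasing chain. The values of its last function lie in $[-V,0]$. Apply Lemma 2 with $\sigma=K/V$ and $m=\lceil\log(V^2/K)\rceil$. We obtain an attack $U'$ with $|U'|\le mK$ such that, for all $A\in\mathcal A[K]$ and $1\le B\le V$,
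$$\varphi_B(U')\le\varphi_B(A)+\frac{KB}{V}\le\varphi_B(A)+K .$$
The inequality $\varphi_B(U')\le\varphi_B(A)+K$ also holds for $B=0$ and for $B>V$.

Now extend $U'$ by a node of a largest remaining component, and do this $K$ times or until no node remains. Call the result $U$. By Lemma 1(a), each step reduces every positive excess by at least 1. Hence, for all $B\ge0$,
$$\varphi_B(U)\le(\varphi_B(U')-K)^+\le\varphi_B(A).$$
By (2), $T_M(U)\le T_M(A)$ for all $M$ and all $A\in\mathcal A[K]$. Finally, $|U|\le(m+1)K$. ∎

### A.2 | Upper bound in Theorem 4

Put
$$m_2=\lceil\log(4/\varepsilon)\rceil,\qquad\Gamma=m_2K,\qquad m_1=\lceil\log(\Gamma/\varepsilon)\rceil .$$
For each $B\ge1$, fix an attack $X_B\in\mathcal A[K]$ minimizing $\varphi_B$. Call $B$ *rich* if some $Y$ with $|Y|\le K$ satisfies
$$\varphi_B(X_B)-\varphi_B(X_B\cup Y)>\Gamma B.\tag{7}$$
No $B\ge V$ is rich. Let $B_0$ be the largest rich threshold, or $0$ if there is none. Throughout, $A$ denotes an arbitrary attack in $\mathcal A[K]$.

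*Step 1: thresholds above $B_0$.* Let $X=X_{B_0+1}$. The functions $D\mapsto-\varphi_B(X\cup D)/B$ for $B=V,V-1,\dots,B_0+1$ form an increasing chain. Since $B_0+1$ is not rich, sets of at most $K$ nodes raise the last function by at most $\Gamma\le2^{m_1}\varepsilon$ above its value at $\emptyset$. Lemma 2 with $\sigma=\varepsilon$ gives $U_1$ with $|U_1|\le m_1K$ and
$$\varphi_B(X\cup U_1)\le\varphi_B(X\cup A)+\varepsilon B\le\varphi_B(A)+\varepsilon B,\qquad B>B_0.\tag{8}$$
If $B_0=0$, put $W=U_2=\emptyset$ and go to Step 4.

*Step 2: a reserve against every $K$-node attack.* Let $Y$ satisfy (7) for $B_0$. Let $H=V[K,K]$, which is positive, and choose $Z\in\mathcal A[K]$ with $T_K(Z)=H$. Put $W=X_{B_0}\cup Y\cup Z$. By the optimality of $X_{B_0}$ and the monotonicity of the excess,
$$\varphi_{B_0}(A)-\varphi_{B_0}(A\cup W)\ge\varphi_{B_0}(X_{B_0})-\varphi_{B_0}(X_{B_0}\cup Y)>\Gamma B_0 .$$
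Lemma 1(b) extends this to all smaller thresholds:
$$\varphi_B(A)-\varphi_B(A\cup W)>\Gamma B,\qquad1\le B\le B_0.\tag{9}$$
In particular $\varphi_B(A)>KB$ in this range, so (2) gives
$$H\le T_K(A)\le KB+\varphi_B(A)\le2\varphi_B(A),\qquad1\le B\le B_0.\tag{10}$$

We also have $KB_0\le H$. This is clear if $\mathcal C(Z)$ contains at least $K$ components with more than $B_0$ nodes. Otherwise $\varphi_{B_0}(Z)\le T_K(Z)=H$, while $\varphi_{B_0}(Z)>KB_0$ by (9).

*Step 3: thresholds up to $B_0$.* By Lemma 1(a) and (c), the functions
$$f_B(D)=B\,|W\cup D|-\varphi_B(W\cup D),\qquad B=1,\dots,B_0,$$
form an increasing chain. A set $D$ of at most $K$ nodes intersects at most $K$ components in $\mathcal C(W)$. Their total size is at most $T_K(W)\le H$, because $Z\subseteq W$. Therefore
$$f_{B_0}(D)-f_{B_0}(\emptyset)\le KB_0+H\le2H\le2^{m_2}\cdot\frac{\varepsilon H}2 .$$
Lemma 2 with $\sigma=\varepsilon H/2$ gives $U_2$ with $|U_2|\le m_2K=\Gamma$ and $f_B(U_2)+\sigma\ge f_B(A)$. Since $|W\cup U_2|-|W\cup A|\le\Gamma$, inequalities (9) and (10) yield
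$$\varphi_B(W\cup U_2)\le\varphi_B(W\cup A)+\Gamma B+\frac{\varepsilon H}2\le(1+\varepsilon)\varphi_B(A),\qquad1\le B\le B_0.\tag{11}$$

*Step 4: conclusion.* Let $U=X\cup U_1\cup W\cup U_2$. As $|U|\ge K$, we have $\varphi_0(U)\le\varphi_0(A)$. Together with (8) and (11), this shows that for all $B\ge0$ and $M\ge1$,
$$MB+\varphi_B(U)\le(1+\varepsilon)\bigl(MB+\varphi_B(A)\bigr).$$
By (2), $U$ is $(K,1+\varepsilon)$-universal. Its size is at most $(m_1+m_2+4)K$, where
$$m_2\le\log(1/\varepsilon)+3,\qquad m_1\le\log(K/\varepsilon)+\log\log(8/\varepsilon)+1 .$$
This is the stated bound. ∎

### A.3 | Theorem 5(i) and sufficiency in Theorem 5(iii)

Use (2) to define $T_\mu$ for all real $\mu>0$. For $\mu\le\nu$ we then have $T_\mu\le T_\nu\le(\nu/\mu)T_\mu$. So if $X$ minimizes $T_\mu$ over $\mathcal A[K]$, then
$$T_M(X)\le\max\{\mu/M,\,M/\mu\}\,T_M(A),\qquad A\in\mathcal A[K].\tag{12}$$
We also have
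$$T_M(X)\le T_K(X)+T_M(A),\qquad A\in\mathcal A[K].\tag{13}$$
Indeed, at most $K$ components in $\mathcal C(X)$ intersect $A$. Each of the others lies inside a component in $\mathcal C(A)$, so any $M$ or fewer of them have at most $T_M(A)$ nodes in total.

For $i=1,\dots,b$, let $\mu_i=\rho^{2i-1}$ and let $X_i$ minimize $T_{\mu_i}$ over $\mathcal A[K]$. Put $U=X_1\cup\dots\cup X_b$. Every $M$ with $1\le M\le\mu_b$ is within a factor $\rho$ of some $\mu_i$, and then (12) gives $T_M(U)\le\rho T_M(A)$.

Let $M>\mu_b$. The assumptions of (i) say that $\max\{1,K/\mu_b\}\le\rho-1$. Hence
$$T_K(X_b)\le(\rho-1)T_{\mu_b}(X_b)\le(\rho-1)T_{\mu_b}(A)\le(\rho-1)T_M(A),$$
and (13) gives $T_M(U)\le T_M(X_b)\le\rho T_M(A)$. This proves (i).

If $K\ge2$ and $\rho\ge(1+\sqrt{4K+1})/2$, then $\rho\ge2$ and $\rho(\rho-1)\ge K$, so (i) applies with $b=1$. ∎

## B | PROOFS OF THE LOWER BOUNDS

A *cluster* consists of disjoint cliques with no links between them, together with one or more *hubs*, each adjacent to all other nodes of the cluster. If an attack spares a hub, the remaining nodes of its cluster form one component. The remaining nodes of a clique always lie in one component. There are no links between different clusters.

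### B.1 | Lower bound in Theorem 3

Let $Q\ge K$ be an integer, and put $d_i=(2^{L+2}-2^i)Q$ for $i=1,\dots,L+1$. For $i=1,\dots,L$, cluster $P_i$ has $K$ hubs, a large clique of size $d_{i+1}$, and a small clique of size $2^iQ-K$. Thus $P_i$ has $d_i$ nodes.

Consider any network consisting of $P_1,\dots,P_L$ and of further components with at most $d_{L+1}=2^{L+1}Q$ nodes each. We claim that if an attack $U$ spares a hub of $P_i$, then
$$T_i(U)\ge V[K,i]+2Q-|U|.\tag{14}$$

After the attack on the hubs of $P_i$, all components other than $P_1,\dots,P_{i-1}$ have at most $d_{i+1}$ nodes. Hence
$$V[K,i]\le\sum_{j<i}d_j+d_{i+1}.$$
After $U$, on the other hand, $i$ controllers can serve what remains of $P_i$ and of the large cliques of $P_1,\dots,P_{i-1}$. Hence
$$T_i(U)\ge\sum_{j<i}d_{j+1}+d_i-|U| .$$
Since $d_j-d_{j+1}=2^jQ$ and $2^i-\sum_{j=1}^{i-1}2^j=2$, inequality (14) follows.

Now take $Q=KL$. The clusters have fewer than $L2^{L+2}Q=4KL^22^L$ nodes in total, so we can add isolated nodes to reach exactly $V$. An attack on fewer than $KL$ nodes spares some hub, and by (14) it is not $(K,1)$-universal. ∎

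### B.2 | Lower bound in Theorem 4

Let $\Lambda=(2L+3)2^{L+1}$ and $Q=K\Lambda^L$. Since $\Lambda\ge8L$, we have $2KL\le Q/4$.

Take the clusters $P_1,\dots,P_L$ of Section B.1 for this $Q$, and add clusters $R_1,\dots,R_L$. Cluster $R_i$ has $K$ hubs and $N_i=\Lambda^{L+1-i}$ cliques, each of the integer size $2^iQ/N_i$. It has $2^iQ+K\le2^{L+1}Q$ nodes, so (14) applies. The number of nodes in the network is
$$V=L(2^{L+2}Q+K)\le5L2^LQ\le Q/\varepsilon .$$

Let $|U|<2KL$, so that $U$ spares one of the $2KL$ hubs. Because $Q\ge\varepsilon V\ge\varepsilon V[K,M]$, it suffices to find $M$ with $T_M(U)>V[K,M]+Q$.

*Case 1: $U$ spares a hub of $P_i$.* By (14), $M=i$ works.

*Case 2: $U$ spares a hub of $R_i$.* Take
$$M=2L+1+\sum_{j>i}N_j\le(2L+3)\Lambda^{L-i}=\frac{N_i}{2^{L+1}} .$$
After the attack on the hubs of $R_i$, at most $M$ of its cliques can be served. They contain at most $2^iQ/2^{L+1}\le Q/2$ nodes, so
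$$V[K,M]\le V-2^iQ+Q/2 .$$
After $U$, the operator can assign one controller to each of the $2L$ cliques of $P_1,\dots,P_L$, one to $R_i$, and one to each clique of $R_{i+1},\dots,R_L$. Only attacked nodes, hubs, and the cliques of $R_1,\dots,R_{i-1}$ can then be lost. Thus
$$T_M(U)\ge V-|U|-2KL-(2^i-2)Q>V-2^iQ+3Q/2\ge V[K,M]+Q .$$

This proves $u(K,1+\varepsilon)\ge2KL$. The largest admissible $L$ is $\log(1/\varepsilon)-\log\log(1/\varepsilon)-O(1)$ as $\varepsilon\to0$, which together with the upper bound gives the asymptotic formula. ∎

### B.3 | Theorem 5(ii)

Let $r=\lceil14\rho\rceil$ and $L=\lfloor\log K/(2\log(15\rho))\rfloor$. Then $r\le15\rho$, so $r^{2L}\le K$.

The network has levels $i=0,\dots,L$. Level $i$ consists of $M_i=r^{2i}$ clusters with $s_i=2Kr^{L+1-i}$ nodes each, in which all cliques are single nodes. Each level has $K$ hubs in total, distributed as evenly as possible. A cluster of level $i$ therefore has between $1$ and $2K/M_i$ hubs.

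Attack the hubs of level $i$. The levels $j<i$ contain fewer than $M_is_i/(r-1)$ nodes in total, and every other remaining component has at most $s_i/r$ nodes. Therefore
$$V[K,M_i]\le M_is_i\Bigl(\frac1{r-1}+\frac1r\Bigr)\le\frac{3M_is_i}{14\rho}.$$

Now let $|U|\le K(L+1)/2$. In some level $i$, at most $K/2$ nodes are attacked. At least $K/2$ hubs of that level are spared, and they belong to at least $M_i/4$ clusters, all of which stay connected. Since $s_i\ge28K$,
$$T_{M_i}(U)\ge\frac{M_is_i}4-\frac K2>\frac{3M_is_i}{14}\ge\rho\,V[K,M_i].$$
Hence $U$ is not $(K,\rho)$-universal. ∎

### B.4 | Necessity in Theorem 5(iii)

Let $\rho^*=(1+\sqrt{4K+1})/2$, so that $1+K/\rho^*=\rho^*$. Put $N=\lceil\rho^*\rceil$ and $M=N+K$. For a large integer $Q$, let $q=\lfloor\rho^*Q/N\rfloor\le Q$. The network consists of $K$ stars with $Q$ nodes each, and one cluster with $K$ hubs and $N$ cliques of size $q$.

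Attacking the hubs of the cluster shows that $V[K,1]\le Q$. Attacking the centers of the stars shows that $V[K,M]\le Nq+K+M$.

Let $|U|\le K$. If $U$ spares a hub of the cluster, then $T_1(U)\ge Nq$. Otherwise $U$ is exactly the set of these hubs, and $T_M(U)=Nq+KQ$. So $U$ can be $(K,\rho)$-universal only if
$$\rho\ge\min\left\{\frac{Nq}{Q},\ \frac{Nq+KQ}{Nq+K+M}\right\}.$$
As $Q\to\infty$, the two fractions tend to $\rho^*$ and to $1+K/\rho^*=\rho^*$. Hence $u(K,\rho)>K$ for every $\rho<\rho^*$. ∎
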